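\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cbap}{{\sf CBA\textsuperscript{+}}}
\newcommand{\dcba}{{\sf DCBA}}
\newcommand{\spd}{{\sf SP-DCBA}}

\title{Solving saddle-point problems with Blackwell approachability\\ at no price of adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce the Dilated Conic Blackwell Algorithm (\dcba), a scale-free method for convex-concave saddle-point problems over closed convex sets, bounded or not. It is given no step size, Lipschitz constant, horizon or bound on the distance to a solution. After $T$ subgradient queries, its gap against every comparator $z$ is at most $(1+o(1))L\sqrt{\|z-z_0\|^2+\kappa^2}/\sqrt T$, where $z_0$ is the initial point and $\kappa>0$ is an arbitrarily small resolution. The leading constant is optimal even among fully tuned methods. Earlier finite-time guarantees lose a factor that grows with the ratio of the distance to $\kappa$; here this ratio appears only in an explicit lower-order term. On compact sets, a restarted variant also adapts to unknown H\"older smoothness and strong convexity without logarithmic losses. In particular, it attains the optimal $O(L^2/(\mu T))$ duality gap on nonsmooth strongly convex-concave problems. Apart from queries and projections, an iteration takes linear time and memory.
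\end{abstract}

\section{Introduction}
We study first-order methods for the \emph{saddle-point problem}
\begin{equation}\label{eq:spp}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y),
\end{equation}
where $\mathcal X,\mathcal Y$ are closed convex sets and $F$ is convex-concave and subdifferentiable. We write $z=(x,y)\in\Z=\mathcal X\times\mathcal Y\subset\R^d$ and assume that a saddle point $z^*$ exists. The quality of a point $\bar z$ against a comparator $z$ is
\[
\Gamma(\bar z,z)=F(\bar x,y)-F(x,\bar y),
\]
and its duality gap is $\gap(\bar z)=\sup_{z\in\Z}\Gamma(\bar z,z)$. All norms are Euclidean.

\paragraph{Blackwell approachability}
Building on \cite{blackwell,abh}, Grand-Cl\'ement and Kroer \cite{gck} lift each decision set to a cone and run a regret minimizer, \cbap, that has no step size. Their convergence theorem \cite[Theorem 3.4]{gck} gives a duality gap of $O(\kappa L/\sqrt T)$, where $L$ bounds the subgradients. Here $\kappa$ is both the height of the lift and the radius of the decision sets. The guarantee therefore requires bounded sets, and it benefits neither from a good initial point nor from curvature. Unbounded sets and acceleration under strong convex-concavity are both left open in \cite{gck}.

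\paragraph{The price of adaptivity}
If $r=\|z^*-z_0\|$ is known, a tuned subgradient method has error $Lr/\sqrt T$ against comparators within distance $r$. Suppose that only a small guess $\kappa$ is available. Coin betting \cite{op,lo} then loses a factor at least of order $\sqrt{\log(r/\kappa)}$. The recent extensions of \cbap{} to unbounded sets by Kwon \cite{kwon} and by Grand-Cl\'ement, Kwon and Orabona \cite{gko} also carry logarithmic factors, and such a loss is unavoidable for worst-case regret \cite{sm}. On bounded sets, the best constant in a regret bound of the \cbap{} form is $2$ \cite[Theorems 5.1 and 5.3]{gko}.

More is known for convex minimization. Carmon and Hinder reduce the factor to $\sqrt{\log\log(r/\kappa)}$ \cite{ch22} and show that a growing factor is necessary with stochastic gradients \cite{ch24}. D-Adaptation \cite{dm} loses only a constant asymptotically, but its finite-time bound has a logarithmic factor. Drori and Taylor \cite{dt} obtain the tuned rate with an exact line search in every iteration. Level methods adapt to distance and growth by comparing objective values \cite{cloz,jtz}, whereas a query to \eqref{eq:spp} does not reveal the duality gap.

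\subsection{Our Contributions}
\begin{itemize}
\item \textit{A sharp distance-adaptive rate.} For every $\kappa>0$, our algorithm \spd{} makes at most $T$ queries in $T$ rounds and guarantees
\begin{equation}\label{eq:main}
\Gamma(\bar z_T,z)\le\frac{L\sqrt{\kappa^2+\|z-z_0\|^2}}{\sqrt T-52\log\big(4\sqrt{T(1+r^2/\kappa^2)}\big)}\qquad\forall\,z\in\Z
\end{equation}
whenever the denominator is positive (Theorem~\ref{th:main}). The logarithm is subtracted from $\sqrt T$ instead of multiplying the error, and the leading constant $1$ is optimal. To our knowledge, no such bound was known even for convex minimization from subgradients.
\item \textit{Local smoothness.} With two queries per round, the method adapts to the H\"older exponent and constant of the subgradients on a ball of radius $O(r+\kappa)$, with no bound on them outside it (Theorem~\ref{th:holder}).
\item \textit{Strong convex-concavity.} On compact sets, one algorithm with no information about $F$ attains the rates $1/\sqrt T$ (nonsmooth), $1/T$ (smooth), $1/(\mu T)$ (nonsmooth, modulus $\mu$), a linear rate (smooth, modulus $\mu$), and the H\"older rates in between. There are no logarithmic losses (Theorem~\ref{th:restart}).
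\item \textit{Efficient implementation.} The algorithms store $O(1)$ vectors and use $O(d)$ arithmetic operations per round, in addition to queries and projections (Section~\ref{sec:impl}).
\end{itemize}

We close with the other fast methods that are nearest to ours. Adaptation to smoothness is known for mirror-prox methods \cite{bl,sgdta,crsn} and, in matrix games, for regret matching \cite{zas}. Unknown strong convexity is handled for smooth couplings in \cite{kmz}. Without smoothness, regret-based methods adapt to it up to logarithmic factors \cite{co}, while the restarts in \cite{sgdta} take $\mu$ as an input. Unlike \cbap, our method updates the two players jointly and selects its averaging weights after seeing the payoffs. It is not a regret minimizer, which is why the lower bounds on regret do not apply.

\section{Payoffs and the conic lift}\label{sec:setup}
A query at $z\in\Z$ returns $G(z)$, the concatenation of a subgradient of $F$ in $x$ and a subgradient of $-F$ in $y$. The function $\Gamma$ is convex in its first argument, and
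\begin{equation}\label{eq:basic}
\Gamma(z',z)\le\ip{G(z')}{z'-z},\qquad \Gamma(z',z^*)\ge0\qquad\forall\,z,z'\in\Z .
\end{equation}
We translate the initial point $z_0\in\Z$ to the origin, fix $\kappa>0$, and write $\pi$ for the projection onto $\Z$. Points of the lifted space $\R\times\R^d$ are written $u=(\tau,w)$, and $u^+=(\max\{\tau,0\},w)$. The following quantities are used only in the analysis:
\[
R=\sqrt{\kappa^2+r^2},\qquad u^*=(\kappa,z^*)/R,\qquad \Lambda_N=\log\big(4\sqrt N R/\kappa\big)>1 .
\]

A \emph{record} consists of a point $z_t\in\Z$, a vector $g_t$ such that $g_t-G(z_t)$ lies in the normal cone of $\Z$ at $z_t$, and a threshold $\epsilon_t>0$. As in \cite{gck}, its payoff vector is
\[
v_t=\big(\ip{g_t}{z_t}/\kappa,\,-g_t\big).
\]
An \emph{aggregate} assigns weights $\omega_t\ge0$ to the records, with $\sum_t\omega_t\epsilon_t=1$. It has a vector $m=\sum_t\omega_tv_t$ and a decision $\bar z=\sum_t\omega_tz_t/\sum_t\omega_t$. This is an accuracy certificate in the sense of \cite{nor}. Given a finite family of aggregates, its \emph{best aggregate} is a convex combination that minimizes $\|m^+\|$. A point $u$ \emph{survives} the family if $\ip mu\ge1$ for every member.

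\begin{lemma}\label{lem:agg}
\begin{enumerate}
\item Every aggregate satisfies $\ip m{u^*}\ge0$ and
\[
\Gamma(\bar z,z)\le\big(\max_t\epsilon_t\big)\,\|m^+\|\sqrt{\kappa^2+\|z\|^2}\qquad\forall\,z\in\Z .
\]
\item Let $K>0$. If no $u$ with $\tau\ge0$ and $\|u\|^2\le K$ survives a family, then the family is nonempty and its best aggregate has $\|m^+\|^2<1/K$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:basic}, $\Gamma(z_t,z)\le\ip{g_t}{z_t-z}=\ip{v_t}{(\kappa,z)}$. Convexity gives
\[
\Big(\sum_t\omega_t\Big)\Gamma(\bar z,z)\le\ip m{(\kappa,z)}\le\|m^+\|\,\|(\kappa,z)\| .
\]
The first statement follows by taking $z=z^*$, and from $\sum_t\omega_t\ge1/\max_t\epsilon_t$. For the second, note that every point survives the empty family. The half-ball $S$ in the statement is compact, so $\max_{u\in S}\min_m\ip mu<1$. By the minimax theorem, some convex combination has $\sqrt K\|m^+\|=\max_{u\in S}\ip mu<1$.
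\end{proof}

If $g_t=0$ or $m^+=0$ ever occurs, the corresponding decision is a saddle point and is returned. We ignore these cases below.

\section{Dilated Conic Blackwell Algorithm}
\subsection{Our algorithm}
When $\kappa$ is small, the first coordinate of $v_t$ can be huge, and it dominates the regret bound of \cbap. The difficulty is confined to one coordinate. We therefore treat that coordinate as the ellipsoid method would, and take normalized Blackwell steps in the other $d$ coordinates.

Algorithm~\ref{alg} plays lifted points $u_t$ and receives directions $a_t$, which we specify in Section~\ref{sec:spp}. It maintains a dilation $h_t$ of the first coordinate and a shear $p_t$. The number $\sigma_t$ measures how much $a_t$ points along the first coordinate in the current geometry. If $\sigma_t=0$, the update is simply $w_{t+1}=w_t+n_t/\|n_t\|$.

\begin{algorithm}[ht]
\caption{Dilated Conic Blackwell Algorithm (\dcba)}\label{alg}
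\begin{algorithmic}[1]
\State \textbf{Input} A number of rounds $N\ge1$ and a point $u_1=(\tau_1,w_1)$.
\State \textbf{Initialization} $h_1=1$, $p_1=0\in\R^d$, $\gamma=1/(2\sqrt N)$.
\For{$t=1,\dots,N$}
\State Play $u_t=(\tau_t,w_t)$ and receive a nonzero $a_t=(\beta_t,n_t)\in\R\times\R^d$.
\State $b_t=(\beta_t+\ip{n_t}{p_t})/h_t$, \quad $M_t=\sqrt{b_t^2+\|n_t\|^2}$.
\State $\sigma_t=b_t/M_t$, \quad $e_t=n_t/M_t$, \quad $\chi_t=\|e_t\|$.
\State $A_t=1+\gamma\sigma_t^2(2-\gamma\chi_t^2)$, \quad $B_t=\sigma_t\big(1+\gamma\chi_t(1-\chi_t)\big)$.
\State $h_{t+1}=h_t\sqrt{A_t}$, \quad $p_{t+1}=p_t-\gamma\sigma_th_te_t$.
\State $\tau_{t+1}=\tau_t+B_t/(A_th_t)$, \quad $w_{t+1}=w_t+e_t+(\tau_{t+1}-\tau_t)p_{t+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Space dilation is due to Shor \cite{shor}. Our analysis multiplies each cut by a nonnegative affine function, a device that also underlies the subgradient ellipsoid method of Rodomanov and Nesterov \cite{rn}. The new step is to let this function depend on the lifting coordinate alone, which makes the bounds independent of $d$.

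\subsection{Approachability bounds for \dcba}
Let $\B=\{u:\|u-u_1\|^2\le N\}$. To round $t$ we associate a cut, a multiplier and a potential:
\begin{gather*}
c_t(u)=\ip{a_t}{u-u_t}-\|n_t\|,\qquad
\lambda_t(\tau)=\frac2{M_t}\big(1-\gamma\sigma_th_t(\tau-\tau_t)\big),\\
Q_1(u)=\|u-u_1\|^2-N,\qquad Q_{t+1}(u)=Q_t(u)-\lambda_t(\tau)c_t(u).
\end{gather*}
A point \emph{satisfies} a set of affine functions if they are all nonnegative at it. A \emph{summary} of the first $t$ rounds is a finite set of nonnegative combinations of $c_1,\dots,c_t$ such that every $u\in\B$ satisfying it has $Q_{t+1}(u)\le Q_1(u)$. The next theorem shows that the cuts confine the first coordinate to an exponentially short interval.

\begin{theorem}\label{th:thin}
Let $t\le N$ and $k\le N$. The set $\{c_1,\dots,c_t\}$ is a summary. Moreover, if $u=(\tau,w)$ satisfies any summary and $\|u-u_1\|^2\le k$, then
\[
|\tau-\tau_{t+1}|\le\sqrt{3N}\exp\Big(-\frac{t-k}{12\sqrt N}\Big).
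\]
\end{theorem}

The proof rests on the following calculation, carried out in Appendix~\ref{app:quad}. Each round reduces a squared radius by one, up to a loss of order $\sigma_t^2$, and every such loss increases the dilation.

\begin{lemma}\label{lem:quad}
For $t\le N+1$ we have
\[
Q_t(u)=h_t^2(\tau-\tau_t)^2+\|w-w_t-(\tau-\tau_t)p_t\|^2-\rho_t,
\]
where $\rho_1=N$ and, for $t\le N$,
\[
\rho_{t+1}\le\rho_t-1+3\sigma_t^2,\qquad \log h_{t+1}\ge\log h_t+\frac{\sigma_t^2}{4\sqrt N}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:thin}]
Since $|\sigma_i|\le1$, we have $\rho_i\le3N$ throughout. If $Q_i(u)\le0$, then $h_i|\tau-\tau_i|\le\sqrt{3N}<1/\gamma$. Hence
\begin{equation}\label{eq:pos}
Q_i(u)\le0\quad\Longrightarrow\quad\lambda_i(\tau)>0 .
\end{equation}
If $u\in\B$ satisfies all the cuts, induction with \eqref{eq:pos} gives $Q_{t+1}(u)\le\dots\le Q_1(u)\le0$. This proves the first claim.

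Now let $u$ be as in the second claim, and let $\Sigma=\sum_{i\le t}\sigma_i^2\le t$. From $Q_{t+1}(u)\le k-N$ we obtain
\[
0\le h_{t+1}^2(\tau-\tau_{t+1})^2\le\rho_{t+1}+k-N\le k-t+3\Sigma\le3N .
\]
Thus $\Sigma\ge(t-k)/3$, so $\log h_{t+1}\ge(t-k)/(12\sqrt N)$, and the bound follows.
\end{proof}

A saddle point turns this thin set into an empty one, because survivors can always be moved in the direction $u^*$. Fix a number $\underline\tau\ge0$. We use two kinds of rounds. In an \emph{active} round, $a_t=v_t$ is the payoff of a record that meets the forcing condition
\begin{equation}\label{eq:force}
\ip{v_t}{u_t}+\|g_t\|\le\epsilon_t .
\end{equation}
In an \emph{idle} round, $c_t\ge0$ on $\B\cap\{\tau\ge\underline\tau\}$. For example, $a_t=(1,0)$ is idle if $\tau_t\le\underline\tau$. A summary yields a family of aggregates: in each combination we delete the idle rounds, discard the combination if no weight remains, and otherwise normalize its weights.

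\begin{proposition}\label{prop:empty}
Suppose that the first $t$ rounds are active or idle. Then no $u$ with $\tau\ge\underline\tau$ and $\|u-u_1\|^2\le t-15\sqrt N\Lambda_N$ survives the family obtained from a summary.
\end{proposition}
\begin{proof}
Suppose that such a $u$ survives. By Lemma~\ref{lem:agg}, so does $u+u^*$. Since $\|u^*\|=1$ and $2\sqrt N+1\le3\sqrt N\Lambda_N$, both points have squared distance at most $k=t-12\sqrt N\Lambda_N$ from $u_1$. Both lie in $\B\cap\{\tau\ge\underline\tau\}$, where the idle cuts are nonnegative. In an active round, \eqref{eq:force} gives $c_i(\cdot)\ge\ip{v_i}{\cdot}-\epsilon_i$. Hence both points satisfy the summary. Their first coordinates differ by $\kappa/R$, whereas Theorem~\ref{th:thin} bounds this difference by $2\sqrt{3N}e^{-\Lambda_N}=(\sqrt3/2)\kappa/R$. This is a contradiction.
\end{proof}

\subsection{Convergence bounds for saddle-point problems}\label{sec:spp}
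\spd{} runs \dcba{} in epochs of $N=1,2,4,\dots$ rounds. It answers the point $u_t$ as follows.
\begin{enumerate}
\item If $\tau_t\le0$, it returns $a_t=(1,0)$.
\item Otherwise it sets $\zeta_t=\kappa w_t/\tau_t$, queries $z_t=\pi(\zeta_t)$, and sets $q_t=\zeta_t-z_t$. If $\ip{G(z_t)}{q_t}\ge0$, it takes $g_t=G(z_t)$. If not, it takes for $g_t$ the component of $G(z_t)$ orthogonal to $q_t$. It sets $\epsilon_t=\|g_t\|$ and returns $a_t=v_t$.
\end{enumerate}
This treatment of the constraints follows \cite{cutkosky}. After each round, we form the best aggregate of the family given by a summary of the current epoch, together with the aggregate inherited from the previous epoch. Its decision is the output. The last best aggregate $m$ of an epoch is passed to the next one, which starts at $u_1=m^+/\|m^+\|^2$. While no aggregate exists, we use $u_1=0$ and output $z_0$. Multiplying $F$ by a positive constant changes neither the queries nor the outputs.

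\begin{theorem}\label{th:main}
Let $\Z$ be closed and convex, let $\kappa>0$, and let $L$ be the largest norm $\|G(z_t)\|$ observed in the first $T$ rounds of \spd. If $\sqrt T>52\Lambda_T$, then the output $\bar z_T$ satisfies \eqref{eq:main}.
\end{theorem}
\begin{proof}
We take $\underline\tau=0$, so rounds of the first type are idle. In a round of the second type, $g_t-G(z_t)$ is a nonnegative multiple of the normal vector $q_t$. Moreover, $\epsilon_t\le L$ and $\ip{v_t}{u_t}=-(\tau_t/\kappa)\ip{g_t}{q_t}\le0$. These rounds are therefore active.

Let $K=\|m^+\|^{-2}$ for the current best aggregate, with $K=0$ if there is none. Let $K_0$ be its value at the start of an epoch of length $N$. We claim that after $t$ rounds of this epoch,
\begin{equation}\label{eq:prog}
K\ge K_0+t-15\sqrt N\Lambda_N .
\end{equation}
We may assume that the right-hand side is positive. Suppose that a survivor $u$ has $\tau\ge0$ and that $\|u\|^2$ is at most this value. The inherited aggregate $m_0$ gives $\ip{m_0^+}u\ge\ip{m_0}u\ge1$. Since $u_1=K_0m_0^+$,
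\[
\|u-u_1\|^2\le\|u\|^2-K_0\le t-15\sqrt N\Lambda_N .
\]
The same holds if nothing was inherited, since then $u_1=0$ and $K_0=0$. This contradicts Proposition~\ref{prop:empty}, so Lemma~\ref{lem:agg} gives \eqref{eq:prog}.

The epochs started by round $T$ have lengths $2^j\le T$. Summing \eqref{eq:prog} over them,
\[
K\ge T-15\Lambda_T\sum_{j:\,2^j\le T}2^{j/2}\ge T-52\sqrt T\Lambda_T\ge\big(\sqrt T-52\Lambda_T\big)^2 .
\]
The first statement of Lemma~\ref{lem:agg} concludes the proof.
\end{proof}

The resolution $\kappa$ needs no tuning. For a given budget $T$, the choice $\kappa=e^{-T^{1/4}}$ gives, for large $T$ and uniformly over all problems with $r\le e^{T^{1/4}}$,
\[
\Gamma(\bar z_T,z)\le\big(1+O(T^{-1/4})\big)\frac{L\big(\|z-z_0\|+e^{-T^{1/4}}\big)}{\sqrt T}\qquad\forall\,z\in\Z .
\]
The lower bounds of \cite{md} concern distances that are at least exponential in $T$, and so lie outside this range. If $\Z$ has diameter $D$, the choice $\kappa=D$ recovers the $O(LD/\sqrt T)$ rate of \cite{gck}.

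The leading constant cannot be lowered, by a classical example \cite{ny,dteb}. Let $\mathcal Y$ be a point, let $\mathcal X$ be the ball of radius $r$ around $0\in\R^{2T+2}$, and let $F(x)=L\max_{i\le T+1}\ip{f_i}x$ with orthonormal $f_i$. Against a deterministic method, choose $f_i$ orthogonal to the first $i$ queries, counting the output as query $T+1$, and answer with the smallest maximizing index. The answer to query $t$ involves only $f_1,\dots,f_t$. The output has value at least $0$, while the minimum is $-Lr/\sqrt{T+1}$. This holds even if the method knows $L$, $r$ and $T$.

\subsection{Improved convergence bounds using smoothness and strong convexity}
We now consider the condition
\begin{equation}\label{eq:holder}
\|G(z)-G(z')\|\le H\|z-z'\|^\nu
\end{equation}
for unknown $H$ and $\nu\in[0,1]$. Subgradients bounded by $L$ satisfy it with $\nu=0$ and $H=2L$.

Given a target slope $s>0$, the procedure ${\sf SOLVE}(z_0,\kappa,s)$ runs \dcba{} afresh from $u_1=0$ for $N=1,2,4,\dots$, with all thresholds equal to $\epsilon=s\sqrt N/4$. It answers $u_t$ by the first rule that applies.
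\begin{enumerate}
\item If $\|w_t\|>2\sqrt N$, it returns $a_t=(0,-w_t)$.
\item If $\tau_t\le0$, it returns $a_t=(1,0)$.
\item Otherwise it sets $\ell=\kappa/\tau_t$, $\zeta=\ell w_t$, $\eta=\ell/\epsilon$, and computes
\[
z'=\pi(\zeta),\qquad z_t=\pi\big(\zeta-\eta G(z')\big),\qquad g_t=G(z_t)-G(z')+(\zeta-z_t)/\eta .
\]
It returns $a_t=v_t$ if \eqref{eq:force} holds, and $a_t=(1,0)$ if not.
\end{enumerate}
The vector $g_t$ is Tseng's residual \cite{tseng}. Only the rounds that return $v_t$ are kept as records. When a run ends with a best aggregate such that $\epsilon\|m^+\|\le s$, the procedure outputs its decision. The following theorem is proved in Appendix~\ref{app:holder}.

\begin{theorem}\label{th:holder}
Let $\Z$ be closed and convex, and assume \eqref{eq:holder} on $\{z\in\Z:\|z-z_0\|\le20R\}$. Then ${\sf SOLVE}(z_0,\kappa,s)$ outputs $\bar z$ with $\Gamma(\bar z,z)\le s\sqrt{\kappa^2+\|z-z_0\|^2}$ for all $z\in\Z$, after
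\[
O\Big(\big(HR^\nu/s\big)^{2/(1+\nu)}+\log^2(2R/\kappa)\Big)
\]
queries. The hidden constant is absolute.
\end{theorem}

Restart schemes usually need $\mu$ to estimate the distance to the solution. Since {\sf SOLVE} needs no such estimate, it can be restarted on a fixed schedule. Let $\Z$ be compact with diameter $D>0$, and fix $z^a,z^b\in\Z$ with $\kappa_0=\|z^a-z^b\|\ge D/2$. Set
\[
z^{(0)}\in\arg\min_{z\in\Z}\ip{G(z^a)}z,\qquad
s_0=\max\big\{\|G(z^{(0)})-G(z^a)\|,\ \|G(z^b)-G(z^a)\|\big\}.
\]
If $s_0=0$, then $z^{(0)}$ is a saddle point by \eqref{eq:basic}. Otherwise, phase $j\ge1$ computes
\[
z^{(j)}={\sf SOLVE}(z^{(j-1)},\kappa_j,s_j),\qquad \kappa_j=2^{-j}\kappa_0,\quad s_j=2^{-j}s_0 .
\]
This scheme is scale-free, and its inputs depend only on $\Z$.

\begin{theorem}\label{th:restart}
Let $\bar z_T$ be the last point $z^{(j)}$ computed within $T\ge3$ queries. There is an absolute constant $C$ such that, for every pair $(H,\nu)$ satisfying \eqref{eq:holder} on $\Z$, the following hold.
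\begin{enumerate}
\item $\gap(\bar z_T)\le CHD^{1+\nu}/T^{(1+\nu)/2}$.
\item If $F$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, then
\[
\gap(\bar z_T)\le
\begin{cases}
\left(\dfrac{CH^{2/(1+\nu)}}{(1-\nu)\mu T}\right)^{(1+\nu)/(1-\nu)}&\text{if }\nu<1,\\[3mm]
4HD^2\,2^{-\mu T/(CH)}&\text{if }\nu=1.
\end{cases}
\]
\end{enumerate}
\end{theorem}

We give the proof in Appendix~\ref{app:restart}. With bounded subgradients, as in \cite{gck}, the rate is $O(\min\{LD/\sqrt T,\ L^2/(\mu T)\})$. For $\nu\in\{0,1\}$, the query counts match the known high-dimensional lower bounds up to constants \cite{ny,ox,zhz}.

\section{Efficient implementation of \dcba}\label{sec:impl}
Algorithm~\ref{alg} takes $O(d)$ operations per round, but the summary $\{c_1,\dots,c_t\}$ stores the whole history. Our theorems hold for any summary, and Appendix~\ref{app:four} constructs a small one.

\begin{proposition}\label{prop:four}
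A summary with four elements, and the aggregates obtained from it, can be maintained with $O(d)$ memory and $O(d)$ arithmetic operations per round.
\end{proposition}

Finding the best aggregate is then a convex quadratic program over at most five weights, whose data are $O(1)$ inner products.

\section{Conclusion}
With exact subgradients, ignorance of the distance to a solution does not affect the leading constant of the optimal rate for Lipschitz saddle-point problems. Ignorance of smoothness and strong convexity costs at most a constant factor in the number of queries. Our results are theoretical: the constant $52$ is not optimized, it makes \eqref{eq:main} informative only for large $T$, and we report no experiments. It remains open to find the smallest possible lower-order term, and to adapt in the same way to separate constants and moduli for the two players.

\begin{thebibliography}{99}\small
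\bibitem{abh} J. Abernethy, P. Bartlett, E. Hazan. Blackwell approachability and no-regret learning are equivalent. COLT, 2011.
\bibitem{bl} F. Bach, K. Levy. A universal algorithm for variational inequalities adaptive to smoothness and noise. COLT, 2019.
\bibitem{blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math., 1956.
\bibitem{ch22} Y. Carmon, O. Hinder. Making SGD parameter-free. COLT, 2022.
\bibitem{ch24} Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.
\bibitem{crsn} A. Chakraborty, A. Rodomanov, S. Stich, A. Nedi\'c. Universal extra-gradient method for stochastic variational inequalities. arXiv:2611.29407, 2026.
\bibitem{cloz} Y. Chen, G. Lan, Y. Ouyang, W. Zhang. Fast bundle-level methods for unconstrained and ball-constrained convex optimization. Comput. Optim. Appl., 2019.
\bibitem{cutkosky} A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML, 2020.
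\bibitem{co} A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
\bibitem{dm} A. Defazio, K. Mishchenko. Learning-rate-free learning by D-Adaptation. ICML, 2023.
\bibitem{dt} Y. Drori, A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. Math. Program., 2020.
\bibitem{dteb} Y. Drori, M. Teboulle. An optimal variant of Kelley's cutting-plane method. Math. Program., 2016.
\bibitem{gck} J. Grand-Cl\'ement, C. Kroer. Solving optimization problems with Blackwell approachability. arXiv:2202.12277, 2022.
\bibitem{gko} J. Grand-Cl\'ement, J. Kwon, F. Orabona. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531, 2026.
\bibitem{jtz} L. Jiang, K. Tang, Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878, 2026.
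\bibitem{kmz} S. Ke, S. Mei, J. Zhang. Efficient parameter-free first-order methods for nonsmooth composite minimax optimization. arXiv:2609.25752, 2026.
\bibitem{kwon} J. Kwon. A general class of adaptive algorithms for approachability, regret and optimization. arXiv:2612.35471, 2026.
\bibitem{lo} M. Liu, F. Orabona. On the initialization for convex-concave min-max problems. ALT, 2022.
\bibitem{md} K. Mishchenko, A. Defazio. Prodigy: an expeditiously adaptive parameter-free learner. arXiv:2306.06101, 2023.
\bibitem{nor} A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.
\bibitem{ny} A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
\bibitem{op} F. Orabona, D. P\'al. Coin betting and parameter-free online learning. NeurIPS, 2016.
\bibitem{ox} Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program., 2021.
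\bibitem{rn} A. Rodomanov, Y. Nesterov. Subgradient ellipsoid method for nonsmooth convex problems. Math. Program., 2023.
\bibitem{shor} N. Shor. Minimization Methods for Non-Differentiable Functions. Springer, 1985.
\bibitem{sgdta} F. Stonyakin, A. Gasnikov, P. Dvurechensky, A. Titov, M. Alkousa. Generalized mirror prox algorithm for monotone variational inequalities: universality and inexact oracle. J. Optim. Theory Appl., 2022.
\bibitem{sm} M. Streeter, H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. NeurIPS, 2012.
\bibitem{tseng} P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim., 2000.
\bibitem{zas} B. H. Zhang, I. Anagnostides, T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence. arXiv:2510.04407, 2025.
\bibitem{zhz} J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. Math. Program., 2022.
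\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:quad}}\label{app:quad}
The formula holds for $t=1$. Assume it for $t$, and drop the index from $\sigma,e,\chi,A,B$. Note that $M_t>0$ because $a_t\ne0$, and that $\sigma^2+\chi^2=1$. Put
\[
\xi=h_t(\tau-\tau_t),\qquad \psi=w-w_t-(\tau-\tau_t)p_t,\qquad \phi=1-\gamma\sigma\xi .
\]
Then $c_t(u)=M_t(\sigma\xi+\ip e\psi-\chi)$ and $\lambda_t(\tau)=2\phi/M_t$. Therefore
\begin{align*}
Q_{t+1}(u)&=\xi^2+\|\psi\|^2-\rho_t-2\phi\big(\sigma\xi+\ip e\psi-\chi\big)\\
&=\|\psi-\phi e\|^2+\xi^2-\chi^2\phi^2-2\phi\sigma\xi+2\chi\phi-\rho_t\\
&=\|\psi-\phi e\|^2+A\xi^2-2B\xi+2\chi-\chi^2-\rho_t .
\end{align*}
The updates of Algorithm~\ref{alg} give
\[
\psi-\phi e=w-w_{t+1}-(\tau-\tau_{t+1})p_{t+1},\qquad A(\xi-B/A)^2=h_{t+1}^2(\tau-\tau_{t+1})^2 .
\]
Hence the formula holds for $t+1$ with $\rho_{t+1}=\rho_t-1+(1-\chi)^2+B^2/A$.

Since $\gamma\le1/2$, we have $A\ge1+\frac32\gamma\sigma^2$ and $|B|\le\frac98|\sigma|$. Together with $(1-\chi)^2\le1-\chi^2=\sigma^2$, this proves the bound on $\rho_{t+1}$. Finally, $\log(1+\frac32\theta)\ge\theta$ on $[0,\frac12]$, so $\frac12\log A\ge\frac12\gamma\sigma^2=\sigma^2/(4\sqrt N)$. \qed

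\section{Proof of Theorem~\ref{th:holder}}\label{app:holder}
In rule 3, the vector $g_t-G(z_t)=(\zeta-\eta G(z')-z_t)/\eta$ is normal to $\Z$ at $z_t$. The records are thus valid, and the output is correct by Lemma~\ref{lem:agg}. We show that a run succeeds whenever
\begin{equation}\label{eq:N}
N^{(1+\nu)/2}\ge16HR^\nu/s\qquad\text{and}\qquad\sqrt N\ge20\Lambda_N .
\end{equation}
The second inequality holds for all $N$ above a constant multiple of $\log^2(2R/\kappa)$. A run makes at most $2N$ queries and $N$ doubles, so the query bound will follow.

Let $\bar\ell=4R/\sqrt N$ and $\underline\tau=\kappa/\bar\ell$. By \eqref{eq:N}, $H\bar\ell^{\,\nu}\le\epsilon$. Consider a round that uses rule 3 with $\tau_t\ge\underline\tau$, so that $\ell\le\bar\ell$.

\paragraph{The queries are local.}
We have $\|z'\|\le\|\zeta\|\le8R$, because $0\in\Z$. Choose $q=z^*+\theta(z_t-z^*)$ with $\theta\in(0,1]$ and $\|q-z^*\|\le R$. By \eqref{eq:basic}, $\ip{G(q)}{z_t-z^*}\ge0$. The optimality condition of the projection that defines $z_t$ then gives
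\[
\|z_t-z^*\|^2\le\ip{\zeta-z^*-\eta(G(z')-G(q))}{z_t-z^*}.
\]
Since $\|q\|\le2R$, $\|z'-q\|\le10R$ and $\bar\ell\le10R$, we obtain
\[
\|z_t-z^*\|\le9R+\frac{\bar\ell}\epsilon H(10R)^\nu\le9R+\bar\ell^{\,1-\nu}(10R)^\nu\le19R .
\]
Thus \eqref{eq:holder} applies to the pair $z_t,z'$.

\paragraph{The forcing condition holds.}
Let $\delta=(\zeta-z_t)/\eta$. Since $\|z_t-z'\|\le\|z_t-\zeta\|=\ell\|\delta\|/\epsilon$,
\[
\|g_t-\delta\|\le H\ell^\nu(\|\delta\|/\epsilon)^\nu\le\epsilon^{1-\nu}\|\delta\|^\nu\le\max\{\epsilon,\|\delta\|\}.
\]
Moreover, $\ip{v_t}{u_t}=\ip{g_t}{z_t-\zeta}/\ell=-\ip{g_t}\delta/\epsilon$. Hence
\[
\ip{v_t}{u_t}+\|g_t\|=\frac{\|g_t-\delta\|^2-\|\delta\|^2}{2\epsilon}+\Big(\|g_t\|-\frac{\|g_t\|^2}{2\epsilon}\Big)\le\frac\epsilon2+\frac\epsilon2 .
\]

\paragraph{The run succeeds.}
We have shown that $a_t=(1,0)$ is returned only when $\tau_t<\underline\tau$, so those rounds are idle. Under rule 1, $c_t(u)\ge\|w_t\|(\|w_t\|-\sqrt N-1)\ge0$ on $\B$, so those rounds are idle too. All other rounds are active.

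Suppose that a point $u$ with $\tau\ge0$ and $\|u\|^2\le N/16$ survives at the end of the run. Then $u+(\sqrt N/4)u^*$ survives. Its first coordinate is at least $\underline\tau$, and its squared norm is at most $N/4\le N-15\sqrt N\Lambda_N$. This contradicts Proposition~\ref{prop:empty}. Lemma~\ref{lem:agg} now gives $\epsilon\|m^+\|\le4\epsilon/\sqrt N=s$. \qed

\section{Proof of Theorem~\ref{th:restart}}\label{app:restart}
By \eqref{eq:basic} and the choice of $z^{(0)}$, we have $\Gamma(z^{(0)},z)\le s_0\|z-z^{(0)}\|$. With $z^{(-1)}=z^{(0)}$, Theorem~\ref{th:holder} therefore gives
\begin{equation}\label{eq:phase}
\Gamma(z^{(j)},z)\le s_j\big(\kappa_j+\|z-z^{(j-1)}\|\big)\le2s_jD\qquad\forall\,z\in\Z,\ j\ge0 .
\end{equation}
Let $r_j=\|z^{(j)}-z^*\|$ and $R_j=(\kappa_j^2+r_{j-1}^2)^{1/2}\le2D$. Since $s_0\le HD^\nu$ and $\kappa_0\ge D/2$,
\[
\frac{HR_j^\nu}{s_j}\ge2^j\Big(\frac{R_j}{2D}\Big)^\nu\ge2^j\frac{R_j}{2D}\ge\frac{R_j}{4\kappa_j}\ge\frac14 .
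\]
The first term in Theorem~\ref{th:holder} thus absorbs both the logarithmic term and the three initial queries. If $\bar z_T=z^{(j)}$, phase $j+1$ is unfinished, so for an absolute constant $C_1$,
\begin{equation}\label{eq:cost}
T\le C_1\sum_{i=1}^{j+1}\big(HR_i^\nu/s_i\big)^{2/(1+\nu)} .
\end{equation}

\paragraph{First statement.}
Substituting $R_i\le2D$ bounds the sum by a geometric series with ratio between $2$ and $4$. Hence $T=O((HD^\nu/s_j)^{2/(1+\nu)})$, that is, $s_j=O(HD^\nu T^{-(1+\nu)/2})$. We conclude with \eqref{eq:phase}.

\paragraph{Second statement.}
Now $G$ is $\mu$-strongly monotone, so $s_0\ge\mu\kappa_0$ and $\kappa_i\le s_i/\mu$. Also $\Gamma(z^{(i)},z^*)\ge\mu r_i^2/2$. We claim that $r_i\le5s_i/\mu$. For $i=0$ this follows from $\mu r_0^2/2\le s_0r_0$. If it holds for $i-1$, then
\[
R_i\le\kappa_i+r_{i-1}\le11s_i/\mu ,
\]
and \eqref{eq:phase} at $z^*$ gives $r_i^2\le22s_i^2/\mu^2$, which proves the claim.

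Next we bound the duality gap. The function $\Gamma(z^{(i)},\cdot)$ is $\mu$-strongly concave and vanishes at $z^{(i)}$, and $\kappa_i+\|z^{(i)}-z^{(i-1)}\|\le16s_i/\mu$. For $z\in\Z$ at distance $\theta$ from $z^{(i)}$, we apply \eqref{eq:phase} at the midpoint:
\[
\Gamma(z^{(i)},z)\le2\Gamma\Big(z^{(i)},\frac{z+z^{(i)}}2\Big)-\frac\mu4\theta^2\le\frac{32s_i^2}\mu+s_i\theta-\frac\mu4\theta^2\le\frac{33s_i^2}\mu=:\Delta_i .
\]
Substituting $R_i\le11s_i/\mu$ in \eqref{eq:cost} gives, for an absolute constant $C_2$,
\[
T\le\frac{C_2H^{2/(1+\nu)}}\mu\sum_{i=1}^{j+1}\Delta_i^{-(1-\nu)/(1+\nu)} .
\]
If $\nu<1$, consecutive terms have a ratio between $2^{1-\nu}$ and $4$, so the sum is at most $\frac8{1-\nu}\Delta_j^{-(1-\nu)/(1+\nu)}$. Solving for $\Delta_j\ge\gap(\bar z_T)$ gives the stated bound. If $\nu=1$, then $j+1\ge\mu T/(C_2H)$, and \eqref{eq:phase} gives $\gap(\bar z_T)\le2^{1-j}HD^2\le4HD^2\,2^{-\mu T/(C_2H)}$. \qed

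\section{Proof of Proposition~\ref{prop:four}}\label{app:four}
For $\theta\in\R$, let $C_t^\theta=\sum_{i<t}\lambda_i(\theta)c_i$. This is affine in $\theta$, and $Q_t(u)=Q_1(u)-C_t^\tau(u)$ for $u=(\tau,w)$. By \eqref{eq:pos},
\begin{equation}\label{eq:block}
u\in\B\ \text{ and }\ C_t^\tau(u)\ge0\quad\Longrightarrow\quad\lambda_t(\tau)>0 .
\end{equation}
We maintain an interval $I=[\theta_-,\theta_+]$ and two nonnegative combinations of cuts $W_-,W_+$. Before round $t$, they have two properties.
\begin{enumerate}
\item For all $i<t$, we have $\lambda_i\ge0$ on $I$.
\item For $u\in\B$, $W_-(u)\ge0$ implies $\tau\ge\theta_-$, and $W_+(u)\ge0$ implies $\tau\le\theta_+$.
\end{enumerate}
Initially $\theta_\pm=\tau_1\pm\sqrt N$ and $W_\pm=0$. Under these properties, $\mathcal S_t=\{W_-,W_+,C_t^{\theta_-},C_t^{\theta_+}\}$ is a summary of the first $t-1$ rounds. Indeed, a point $u\in\B$ satisfying it has $\tau\in I$, and so $C_t^\tau(u)\ge0$ by interpolation.

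Suppose that $\lambda_t$ has a root $\theta\in I$. By \eqref{eq:block}, the convex set $\{u\in\B:C_t^\theta(u)\ge0\}$ misses the hyperplane $\tau=\theta$, so it lies on one side. If it is nonempty, it contains any maximizer of $C_t^\theta$ on the ball $\B$, which is available in closed form. If this maximizer has $\tau>\theta$, we replace $(\theta_-,W_-)$ by $(\theta,C_t^\theta)$. Otherwise we replace $(\theta_+,W_+)$ by this pair. Both properties are preserved.

Whether or not there was a root, the affine function $\lambda_t$ now does not change sign on $I$. If it is nonnegative there, the properties hold for $t+1$. If it is nonpositive, \eqref{eq:block} shows that no point of $\B$ satisfies $\mathcal S_t$. This set is then a summary for all the remaining rounds, and we keep it unchanged.

Finally, the weights $\lambda_i(\theta)$ are affine in $\theta$. Two running sums of the coefficients of $c_i$, one for the intercepts and one for the slopes, determine every $C_t^\theta$. The same two sums of $(1,z_i,v_i,\epsilon_i)$ over the active rounds determine its aggregate. We store the corresponding sums for $W_-$ and $W_+$ when they are set. This takes $O(d)$ memory and $O(d)$ operations per round. \qed

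\end{document}
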